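# The Extension Complexity of Exact Arborescences and of Directed Formulations for Ordered Weighted Average Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral spanning tree models stop being integral when several objectives are aggregated by an ordered weighted average. We ask whether additional variables and linear inequalities can recover the convex hull of the solutions. For a fixed number of objectives and bounded integer costs, the hull has a polynomial-size formulation in the edge variables. In the arc variables used by directed models, we prove that $2^{\Theta(n)}$ inequalities are needed on some complete graphs with $n$ nodes and costs in $\{1,2\}$. This holds for every fixed weight vector that is not non-decreasing, while non-decreasing weights always admit polynomial size. For the same hard weights, a bound $2^{\Omega(n/\log n)}$ holds with high probability under uniformly random costs in $\{1,\dots,\Delta\}$, with $\Delta\ge2$ fixed. The underlying result is that arborescences with a prescribed number of red arcs have worst-case linear extension complexity $2^{\Theta(n)}$, although they can be found in polynomial time.

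**Keywords:** Extended formulations, Arborescences, Spanning trees, Ordered weighted average, Nonnegative rank.

## 1 Introduction

A spanning tree can be encoded by its edges, or by the arcs obtained when it is oriented towards a root. Both encodings give well understood polytopes (Edmonds, 1967, 1970), and both have linear formulations of polynomial size (Wong, 1984; Martin, 1991). The directed encoding is often preferred when the tree is part of a larger model (Magnanti and Wolsey, 1995). It is also needed when the cost of a link depends on the direction in which it is used.

In the Ordered Weighted Average Spanning Tree Problem (OWASTP), a tree is evaluated by sorting its objective values and taking a weighted sum. Galand and Spanjaard (2012) gave a mixed integer model for this problem. Fernández et al. (2017) compared a catalogue of models, and the two that performed best in most of their tests are directed. They observed that integral tree formulations cease to be integral once the aggregation is added, and they named tighter linear relaxations as a research goal. This raises the question of whether any polynomial number of variables and inequalities can repair the loss. The question is most interesting for few objectives and small integer costs, since the problem is then polynomially solvable (Barahona and Pulleyblank, 1987).

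The study of such questions goes back to Yannakakis (1991). Superpolynomial lower bounds were obtained for NP-hard problems, including the traveling salesman and knapsack problems (Fiorini et al., 2015; Pokutta and Van Vyve, 2013). Rothvoss (2017) proved an exponential bound for perfect matchings, later extended to approximate formulations (Braun and Pokutta, 2015) and to semidefinite ones (OpenAI, 2026). For the spanning tree polytope itself, a near-cubic lower bound has recently appeared (arXiv:2612.14834).

The work closest to ours is by Jia et al. (2023), who proved an exponential bound for bipartite perfect matchings with a prescribed or an odd number of red edges (see also Nägele et al., 2026). We know of no reduction from that problem to arborescences, nor of an earlier superpolynomial bound for arborescences with a prescribed number of red arcs. For undirected trees no such bound can hold, because fixing the number of red edges preserves integrality.

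Say that a weight vector has a *descent* if some weight is larger than the next one. For a fixed number of objectives, our contributions are the following.

1. For a suitable coloring of the complete graph, the convex hull of the arborescences with a prescribed number of red arcs has extension complexity $2^{\Theta(n)}$.
2. For every weight vector with a descent, the directed hull of some OWASTP instances with costs in $\{1,2\}$ has extension complexity $2^{\Theta(n)}$. The undirected hull of the same instances has size $O(n^4)$. The lower bound tolerates a constant additive error.
3. Without a descent, polynomial size always suffices, so the classification of weight vectors is complete.
4. With a descent, a bound $2^{\Omega(n/\log n)}$ holds with high probability for the directed hull on complete graphs with uniformly random costs in $\{1,\dots,\Delta\}$, for fixed $\Delta\ge2$.

Several ideas in the proof are borrowed. Parity inequalities defined by node labels appear in Jia et al. (2023). The comparison of solutions with $1$, $3$ and $k$ violations, and the count of overlapping triples, are due to Rothvoss (2017). The use of mutual information follows Bar-Yossef et al. (2004), Braun and Pokutta (2015) and Göös et al. (2018). The new ingredients are inequalities that combine node labels with dicuts, and an exchange that changes the colors of two arcs without creating a violation. The upper bounds use standard tools.

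Section 2 defines the two hulls. Section 3 gives exact formulations and the new inequalities. The lower bounds are proved in Section 4, and Section 5 discusses their scope.

## 2 Problem definition

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and a root $r$. Let $C\in\mathbb R^{p\times E}$ be a cost matrix and $\omega\in\mathbb R^p_+$ a weight vector. Throughout, $p$ and $\omega$ are fixed. For a spanning tree $T$ with incidence vector $x(T)$, let $y_{(1)}\ge\dots\ge y_{(p)}$ be the sorted entries of $y=Cx(T)$. OWASTP asks to minimize

$$\mathrm{owa}(T)=\sum_{i=1}^p\omega_i\,y_{(i)}.$$

A descent is an index $j$ with $\omega_j>\omega_{j+1}$. All three criteria tested by Fernández et al. (2017) have one: the $k$-centrum with $k<p$, the $k$-trimmed mean with $k\ge1$, and the Hurwicz criterion with $p\ge3$ and a positive weight on the maximum.

Let $A$ contain both orientations of every edge, except the arcs leaving $r$. Let $q(T)\in\{0,1\}^A$ be the incidence vector of the arborescence obtained by orienting $T$ towards $r$. The *undirected hull* and the *directed hull* are

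$$P^E=\mathrm{conv}\{(x(T),\theta):\theta\ge\mathrm{owa}(T)\},\qquad P^A=\mathrm{conv}\{(q(T),\theta):\theta\ge\mathrm{owa}(T)\}.$$

A *formulation of size $s$* is a system of $s$ linear inequalities, with any number of equations and auxiliary variables. Its coefficients may depend on $G$, $C$ and $\omega$ in any way. It is a *relaxation* of a polyhedron $P$ if its projection contains $P$, and it is *exact* if its projection equals $P$. The *extension complexity* $\mathrm{xc}(P)$ is the least size of an exact formulation.

The Martin, directed cut and Miller–Tucker–Zemlin models in Fernández et al. (2017) all contain the variables $q$, up to reversing the arcs. Suppose that one of these models is reinforced, keeping every tree feasible, until its linear relaxation is integral. Requiring $\theta$ to be at least the objective function then gives an exact formulation of $P^A$.

**Example 1.** Take $V=\{r,u,v,w,z\}$ and $\omega=(1,0)$. The red edges $uw,vr,zr$ have costs $(2,1)$, and the blue edges $wv,uv,ur$ have costs $(1,2)$. A tree has value $6$ if it has two red edges, and a larger value otherwise. Let $\bar x$ and $\bar q$ be the averages of the edge vectors and of the arc vectors of

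$$\{uw,wv,vr,zr\}\quad\text{and}\quad\{wv,uv,ur,zr\}.$$

The vector $\bar x$ is also the average of $\{wv,uw,ur,zr\}$ and $\{wv,uv,vr,zr\}$, so $(\bar x,6)\in P^E$. However, the only arborescence of value $6$ in the support of $\bar q$ comes from $\{wv,ur,vr,zr\}$. Hence $(\bar q,6)\notin P^A$. □

The hard objectives below have the form $d\cdot q+\mu\theta$, where $\mu>0$ and both $C$ and $d$ have bounded nonnegative integer entries. They can be minimized over $P^A$ in polynomial time. Indeed, $(Cx(T),d\cdot q(T))$ can be encoded as one polynomially bounded arborescence weight, and the algorithm of Barahona and Pulleyblank (1987) decides which weights are attained.

The *nonnegative rank* $\mathrm{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the argument of Yannakakis (1991) in the following form.

**Property 1.** *Let $Q$ be the union of the projections of formulations of sizes $s_1,\dots,s_t$. If the affine functions $\lambda_a$ are nonnegative on $Q$ and the points $z_b$ lie in $Q$, then the matrix $(\lambda_a(z_b))$ has nonnegative rank at most $\sum_i(s_i+1)$.*

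*Proof.* Assign each $z_b$ to a formulation whose projection contains it, and lift it to a solution of that formulation. By Farkas' lemma, on a nonempty formulation each $\lambda_a$ is a nonnegative combination of the slacks of its inequalities and the constant $1$. The columns assigned to formulation $i$ therefore have nonnegative rank at most $s_i+1$. □

## 3 OWASTP formulations

We use the theorem of Balas (1998): if nonempty polytopes have exact formulations of sizes $s_1,\dots,s_t$, then the convex hull of their union has one of size at most $\sum_i(s_i+1)$. Allowing $\theta$ to increase costs one more inequality.

### 3.1 An exact formulation in the edge variables

**Property 2.** *If $C$ has $t$ distinct columns, then $\mathrm{xc}(P^E)=O(n^{t+2})$. In particular, $\mathrm{xc}(P^E)$ is polynomial for costs in $\{1,\dots,\Delta\}$ with $\Delta$ fixed.*

*Proof.* Partition $E$ into classes $E_1,\dots,E_t$ of edges with equal cost vectors. There are at most $n^{t-1}$ nonnegative integer vectors $\nu$ with $\sum_i\nu_i=n-1$. For each one, intersect the spanning tree polytope with the equations $x(E_i)=\nu_i$.

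The result is the intersection of the base polytopes of a graphic matroid and a partition matroid, or it is empty. It is therefore integral (Edmonds, 1970). It has a formulation of size $O(n^3)$ (Martin, 1991), and $\mathrm{owa}$ is constant on its vertices. Append this constant as the coordinate $\theta$ and apply Balas' theorem. □

### 3.2 Exact formulations in the arc variables

**Property 3.** *If $\omega$ has no descent, then $\mathrm{xc}(P^A)=O(p!\,n^3)$ for all costs.*

*Proof.* By the rearrangement inequality, $\sum_i\omega_iy_{(i)}$ is the minimum of $\sum_i\omega_iy_{\pi(i)}$ over all permutations $\pi$. For each $\pi$ this expression is linear in $q$. Its graph over the arborescence polytope has a formulation of size $O(n^3)$ (Wong, 1984). Apply Balas' theorem to these $p!$ graphs. □

The next formulation applies the dynamic programming construction of Martin et al. (1990).

**Property 4.** *For costs in $\{1,\dots,\Delta\}$ and any weights, $\mathrm{xc}(P^A)=O(3^nn^2(n\Delta)^{2p})$.*

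*Proof.* A *subproblem* is a triple $(S,v,y)$ such that some arborescence in $A$ with node set $S$ and root $v$ has cost vector $y$. A *step* splits it into subproblems $(S\setminus S',v,y')$ and $(S',u,y'')$ and an arc $(u,v)\in A$, where $y=y'+y''+C_{uv}$. There are at most $3^nn^2(n\Delta)^{2p}$ steps.

Give each step a nonnegative flow variable, and give the subproblems $(V,r,y)$ nonnegative supplies that sum to $1$. For each subproblem with $|S|>1$, the flow of the steps that split it must equal its supply plus the flow of the steps that produce it. Let $q_{uv}$ be the flow of the steps using $(u,v)$. Require $\theta$ to be at least the mean of $\sum_i\omega_iy_{(i)}$ under the supplies.

Every tree gives a solution. Conversely, given a solution, draw a subproblem according to the supplies and split recursively, choosing steps with probabilities proportional to their flows. By induction on decreasing $|S|$, the expected number of uses of each step equals its flow. The resulting random tree satisfies $\mathbb E\,q(T)=q$ and $\mathbb E\,\mathrm{owa}(T)\le\theta$. □

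### 3.3 Valid inequalities for weights with a descent

Fix a descent $j$ and put $\gamma=\omega_j-\omega_{j+1}$. Consider edges that cost $2$ in the objectives $i<j$ and $1$ in the objectives $i>j+1$. Such an edge is *red* if its costs in objectives $j,j+1$ are $(2,1)$, and *blue* if they are $(1,2)$. Assume that every edge of $G$ is red or blue.

Let $\kappa_{vw}$ be $1$ on red arcs and $0$ on blue arcs, and let $R(T)=\kappa\cdot q(T)$. The first $j-1$ objective values of a tree equal $2(n-1)$. The next two are $n-1+R(T)$ and $2(n-1)-R(T)$, and the rest equal $n-1$. Hence, for a constant $\theta_0$,

$$\mathrm{owa}(T)=\theta_0+\gamma\left|R(T)-\tfrac{n-1}2\right|.$$

Put $K=\lfloor (n-1)/2\rfloor$ and

$$h(q,\theta)=\begin{cases}(\theta-\theta_0)/\gamma&\text{if }n\text{ is odd},\\ 2(\theta-\theta_0)/\gamma+\kappa\cdot q-K-1&\text{if }n\text{ is even}.\end{cases}\tag{1}$$

The function $h$ increases with $\theta$. In both cases, $h(q(T),\mathrm{owa}(T))$ is $0$ if $R(T)=K$ and at least $1$ otherwise.

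Take a family $\mathcal S$ of disjoint nonempty subsets of $V\setminus\{r\}$ and labels $\varphi:V\setminus\{r\}\to\{0,1\}$. Let $\chi_{vw}$ be $1$ if the arc $(v,w)$ leaves a member of $\mathcal S$, and $0$ otherwise. Define

$$d_{vw}=\chi_{vw}+\mathbf 1\big[\kappa_{vw}\not\equiv\varphi(v)+\chi_{vw}\pmod 2\big]\in\{0,1,2\}.\tag{2}$$

**Property 5.** *Suppose that $K+|\mathcal S|+\sum_v\varphi(v)$ is odd. Then $d\cdot q(T)\ge|\mathcal S|+1$ whenever $R(T)\equiv K\pmod 2$, and the following inequality is valid for $P^A$:*

$$d\cdot q+h(q,\theta)\ge|\mathcal S|+1.\tag{3}$$

*Proof.* An arborescence leaves every member of $\mathcal S$, so $d\cdot q(T)\ge|\mathcal S|$. Also $d_{vw}\equiv\kappa_{vw}+\varphi(v)$ modulo $2$, and every node other than $r$ has one outgoing arc. Thus

$$d\cdot q(T)\equiv R(T)+\sum_v\varphi(v)\pmod 2.\tag{4}$$

If $R(T)\equiv K$, this excludes $d\cdot q(T)=|\mathcal S|$. If $R(T)\ne K$, then $h\ge1$. □

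## 4 Size of the directed formulations

We first describe a matrix of slacks of inequalities (3) without reference to a graph, and bound its nonnegative rank. We then find this matrix in explicit and in random instances.

### 4.1 A matrix of defects

Let $X$ be a finite set. A *label state* on $X$ is a pair $a=(M,\varphi)$, where $M$ is a set of disjoint unordered pairs of elements of $X$ and $\varphi\in\{0,1\}^X$. A *tree state* is a pair $b=(F,\psi)$, where $F$ is a set of disjoint ordered pairs of distinct elements and $\psi\in\{0,1\}^X$. Later, $M$ will specify $\mathcal S$, a pair $(u,v)\in F$ will make $u$ a descendant of $v$, and $\psi$ will give the colors of outgoing arcs.

Put $\chi(v)=1$ if $v$ has a partner $w$ in $M$ and $(v,w)\notin F$. Otherwise put $\chi(v)=0$. The *defect* is

$$\mathrm{def}(a,b)=\big|\{v:\psi(v)\not\equiv\varphi(v)+\chi(v)\pmod 2\}\big|+\sum_v\chi(v)-|M|.$$

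It is nonnegative, because every pair of $M$ has an element with $\chi=1$. It is additive when states on disjoint sets are combined. Writing $|\varphi|$ and $|\psi|$ for the numbers of ones, we also have

$$\mathrm{def}(a,b)\equiv|\psi|+|\varphi|+|M|\pmod 2.\tag{5}$$

Call $a$ a *row* if $|\varphi|+|M|$ is even, and call $b$ a *column* if $|\psi|$ is odd. A row and a column have odd defect. For $|X|=N$ and $0<\varepsilon\le1$, let $\Gamma_{N,\varepsilon}$ be the nonnegative matrix with entries $\mathrm{def}(a,b)-\varepsilon$.

For $S\subseteq X$, write $\langle S\rangle$ for the state, of either kind, that has no pairs and has ones exactly on $S$. Then $\mathrm{def}(\langle S\rangle,\langle S'\rangle)=|S\triangle S'|$.

A *move* consists of two pairs $(a,b)$ and $(a',b')$ with $a=a'$ or $b=b'$, such that both pairs have defect zero and even $|\psi|$. By (5), both label states of a move have even $|\varphi|+|M|$.

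**Property 6.** *On a set $\{u,v\}$, five moves lead from $(\langle\{u,v\}\rangle,\langle\{u,v\}\rangle)$ to $(\langle\emptyset\rangle,\langle\emptyset\rangle)$.*

*Proof.* Use consecutive lines of the following table.

| Line | $M$ | $(\varphi(u),\varphi(v))$ | $F$ | $(\psi(u),\psi(v))$ |
|---|---|---|---|---|
| 0 | $\emptyset$ | $(1,1)$ | $\emptyset$ | $(1,1)$ |
| 1 | $\emptyset$ | $(1,1)$ | $\{(u,v)\}$ | $(1,1)$ |
| 2 | $\{uv\}$ | $(1,0)$ | $\{(u,v)\}$ | $(1,1)$ |
| 3 | $\{uv\}$ | $(1,0)$ | $\{(v,u)\}$ | $(0,0)$ |
| 4 | $\emptyset$ | $(0,0)$ | $\{(v,u)\}$ | $(0,0)$ |
| 5 | $\emptyset$ | $(0,0)$ | $\emptyset$ | $(0,0)$ |

We have $\chi=(0,1)$ in line 2, $\chi=(1,0)$ in line 3, and $\chi=(0,0)$ elsewhere. All defects are zero. □

The move from line 2 to line 3 is the exchange between the first two trees of Example 1.

For each $W\subseteq X$ of even size, fix the following *paths* of moves on $W$, all starting at $(\langle W\rangle,\langle W\rangle)$.

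- For each pair $e\subseteq W$, apply Property 6 to $e$. This path ends at $(\langle W\setminus e\rangle,\langle W\setminus e\rangle)$.
- Choose one partition of $W$ into pairs and apply Property 6 to them in turn. This path ends at $(\langle\emptyset\rangle,\langle\emptyset\rangle)$.

The *list* of $W$ consists of the moves of these paths, counted with multiplicity. Its length is $5\binom{|W|}2+5|W|/2=5|W|^2/2$.

### 4.2 Nonnegative rank

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le1$ and $N\ge80/\varepsilon$,*

$$\mathrm{rk}_+(\Gamma_{N,\varepsilon})\ge\exp(c_0\varepsilon^9N).$$

*Proof.* Let $k$ be the least odd integer with $k\ge1+36/\varepsilon$, and put

$$m=\left\lfloor\frac{N-3}{k-3}\right\rfloor,\qquad L=\frac52(k-3)^2,\qquad\delta=\frac\varepsilon{12}.$$

Since $k-3<36/\varepsilon$, we have $m\ge\varepsilon N/72$ and $L\le3240/\varepsilon^2$. Giving surplus elements the states $\langle\emptyset\rangle$ selects a submatrix, so we may assume $|X|=3+m(k-3)$. Take a nonnegative factorization

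$$\mathrm{def}(a,b)-\varepsilon=\sum_{\ell=1}^\rho f_\ell(a)g_\ell(b).$$

*Step 1: a random entry of defect three.* Choose a uniformly random ordered partition $(H,W_1,\dots,W_m)$ of $X$ with $|H|=3$ and $|W_i|=k-3$. Independently for each $i$, choose a uniformly random move $D_i$ from the list of $W_i$, and a fair bit $Z_i$.

On $W_i$ use the first or the second pair of $D_i$, according to $Z_i$. On $H$ use $(\langle\emptyset\rangle,\langle H\rangle)$. This gives a row $a$ and a column $b$ of defect $3$. Finally, draw an index $\Lambda$ that equals $\ell$ with probability $f_\ell(a)g_\ell(b)/(3-\varepsilon)$.

Let $\mathcal D$ consist of the partition and the moves. The bits are independent given $\mathcal D$. For mutual information in natural units, this yields

$$\sum_{i=1}^m I(\Lambda;Z_i\mid\mathcal D)\le I(\Lambda;Z_1,\dots,Z_m\mid\mathcal D)\le\ln\rho.$$

Fix $i$ with $I(\Lambda;Z_i\mid\mathcal D)\le(\ln\rho)/m$. Let $\Pi_0$ and $\Pi_1$ be the distributions of $\Lambda$ given $\mathcal D$ and $Z_i=0$ or $Z_i=1$. Pinsker's inequality states that $\mathrm{KL}(\Pi\,\|\,\Pi')\ge\frac12\|\Pi-\Pi'\|_1^2$. Applying it to each of $\Pi_0,\Pi_1$ and their average gives $I(\Lambda;Z_i\mid\mathcal D)\ge\frac18\mathbb E\|\Pi_0-\Pi_1\|_1^2$. Hence

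$$\mathbb E\|\Pi_0-\Pi_1\|_1\le\eta,\qquad\text{where }\eta=\sqrt{8(\ln\rho)/m}.\tag{6}$$

*Step 2: restriction to $k$ elements.* Fix the blocks and moves with indices other than $i$ so that (6) still holds conditionally. This determines the $k$-element set $Y=H\cup W_i$. The set $H$ is now a uniformly random triple of $Y$, and $D_i$ is uniform in the list of $Y\setminus H$.

Let $a^{\rm out}$ and $b^{\rm out}$ be the random states outside $Y$. Their defect is always zero. They are independent, because each bit affects at most one of them. For a row $a$ and a column $b$ on $Y$, define

$$\alpha_\ell(a)=\mathbb E\,f_\ell(a\cup a^{\rm out}),\qquad\beta_\ell(b)=\mathbb E\,g_\ell(b\cup b^{\rm out}).$$

These functions do not depend on $H$. Independence gives

$$\sum_\ell\alpha_\ell(a)\beta_\ell(b)=\mathrm{def}(a,b)-\varepsilon.\tag{7}$$

We abbreviate $\alpha_\ell(\langle S\rangle)$ to $\alpha_\ell(S)$, and likewise for $\beta_\ell$.

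For a triple $H\subset Y$, extend the pairs in the list of $Y\setminus H$ by $(\langle\emptyset\rangle,\langle H\rangle)$ on $H$. Let $\mathrm{var}_\ell(H)$ be the sum, over the $L$ moves of this list, of the absolute change of $\alpha_\ell(a)\beta_\ell(b)$. The probabilities $\Pi_0(\ell)$ and $\Pi_1(\ell)$ are the values of this product at the two pairs of $D_i$, divided by $3-\varepsilon$. Therefore (6) implies

$$\mathbb E_H\sum_\ell\mathrm{var}_\ell(H)\le3L\eta.\tag{8}$$

At the start of each path, the product equals

$$\sigma_\ell(H)=\alpha_\ell(Y\setminus H)\,\beta_\ell(Y).$$

By (7), $\sum_\ell\sigma_\ell(H)=3-\varepsilon$ for every $H$.

*Step 3: stable triples.* Call $H$ *stable* for $\ell$ if $\sigma_\ell(H)>0$ and $\mathrm{var}_\ell(H)\le\delta\sigma_\ell(H)$. Call a pair $e\subset Y$ *removable* for $\ell$ if $\beta_\ell(Y\setminus e)\ge(1-2\delta)\beta_\ell(Y)$. We claim that if $H$ is stable for $\ell$, then

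$$\alpha_\ell(\emptyset)\ge(1-2\delta)\,\alpha_\ell(Y\setminus H)\quad\text{and every pair }e\subseteq Y\setminus H\text{ is removable}.\tag{9}$$

Let $\pi_0,\pi_1,\dots$ be the products along one path. Each is at least $(1-\delta)\sigma_\ell(H)>0$. Hence $\pi_{t+1}/\pi_t\ge1-\xi_t$, where

$$\xi_t=\frac{|\pi_{t+1}-\pi_t|}{(1-\delta)\sigma_\ell(H)},\qquad\sum_t\xi_t\le\frac\delta{1-\delta}\le2\delta.$$

A move changes at most one of the two factors. The ratio of the last value of $\alpha_\ell$ to the first is therefore a product of some of the ratios $\pi_{t+1}/\pi_t$, and is at least $\prod_t(1-\xi_t)\ge1-2\delta$. The same holds for $\beta_\ell$. On $Y$, one path ends with the label state $\langle\emptyset\rangle$, and the path of $e$ ends with the tree state $\langle Y\setminus e\rangle$. This proves (9).

*Step 4: counting.* Every term of $\mathbb E_H\sum_\ell\sigma_\ell(H)$ belongs to at least one of three classes.

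(a) *$H$ is not stable for $\ell$.* Then $\sigma_\ell(H)\le\mathrm{var}_\ell(H)/\delta$. By (8), these terms contribute at most $3L\eta/\delta$.

(b) *$H$ contains a pair that is removable for $\ell$.* Then

$$(1-2\delta)\sigma_\ell(H)\le\sum_{e\subset H,\ |e|=2}\alpha_\ell(Y\setminus H)\,\beta_\ell(Y\setminus e).$$

Each of the three pairs of states on the right has defect $1$. By (7), these terms contribute at most $3(1-\varepsilon)/(1-2\delta)$.

(c) *$H$ is stable for $\ell$ and contains no removable pair.* Fix $\ell$ and one such triple $H'$, if there is any. By (9), all pairs outside $H'$ are removable. Every triple in this class therefore shares at least two elements with $H'$, so these triples form a fraction at most

$$\frac{1+3(k-3)}{\binom k3}\le\frac{18}{k(k-1)}$$

of all triples. For each of them, (9) gives $(1-2\delta)\sigma_\ell(H)\le\alpha_\ell(\emptyset)\beta_\ell(Y)$. By (7), $\sum_\ell\alpha_\ell(\emptyset)\beta_\ell(Y)=k-\varepsilon$. These terms thus contribute at most $18/((k-1)(1-2\delta))$.

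Adding the three bounds and multiplying by $1-2\delta$, we obtain

$$3-\varepsilon-6\delta\le\frac{3L\eta}\delta+3(1-\varepsilon)+\frac{18}{k-1}.$$

Since $6\delta=\varepsilon/2$ and $18/(k-1)\le\varepsilon/2$, it follows that $\eta\ge\varepsilon^2/(36L)\ge\varepsilon^4/116640$. Finally, $\ln\rho=m\eta^2/8\ge c_0\varepsilon^9N$. □

### 4.3 Worst-case instances

Let all edges of $G$ be red or blue, and let $N$ be odd. A *scaffold of order $N$* consists of a set $U\subseteq V\setminus\{r\}$ of $2N-1$ *terminals* and of disjoint node sets $B_v\ni v$, for $v\in U\cup\{r\}$, called *bunches*. They must satisfy the following conditions.

- The bunches contain at most $n/2$ nodes in total.
- Every node of $B_v\setminus\{v\}$ is joined to $v$ by a blue edge.
- For distinct terminals $u$ and $v$, there are a red edge and a blue edge from $u$ into $B_v$.
- Every node outside $B_r$ has a red edge and a blue edge into $B_r$.

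**Property 7.** *Suppose that $G$ has a scaffold of order $N$, and let $X$ be a set of $N$ terminals. Each row $a$ on $X$ determines a valid inequality (3), with data $\mathcal S^a$ and $d^a$, and each column $b$ determines a tree $T_b$ with $R(T_b)=K$, such that*

$$d^a\cdot q(T_b)-|\mathcal S^a|=\mathrm{def}(a,b).\tag{10}$$

*Proof.* Split the other $N-1$ terminals into fixed pairs. Extend $a$ to each pair by the label state of lines 2 and 3 in Property 6. Extend $b$ by the tree state of line 2 on $(N-|\psi|)/2$ pairs, and by that of line 3 on the others. The defect is unchanged, and the extended $\psi$ has exactly $N$ ones.

We define $T_b$ by its outgoing arcs.

- A node of $B_v\setminus\{v\}$ points to $v$.
- A terminal $u$ uses an arc of color $\psi(u)$, where $1$ means red. This arc enters $B_v$ if $(u,v)\in F$, and enters $B_r$ if there is no such $v$.
- Every node outside the bunches points into $B_r$. A fixed set of $K-N$ of these nodes use red arcs, and the others use blue arcs.

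The last rule is feasible because $n\ge4N$ gives $0\le K-N\le n/2$. Since the pairs of $F$ are disjoint, every node reaches $r$. Thus $T_b$ is a spanning tree with $K$ red edges.

Let $\mathcal S^a=\{B_u\cup B_v:uv\in M\}$. Label each non-terminal other than $r$ with the color of its outgoing arc, which does not depend on $b$. Define $d^a$ by (2).

The arcs of $T_b$ leaving non-terminals have coefficient zero. On the arc leaving a terminal $v$, the value $\chi_{vw}$ in (2) equals $\chi(v)$. This proves (10). Since the defect is odd, (4) and (10) show that the parity condition of Property 5 holds. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ have a descent and let $n\ge700$. The complete graph on $n$ nodes has a cost matrix with entries in $\{1,2\}$ and two distinct columns for which*

$$\mathrm{xc}(P^A)\ge e^{cn}-1.$$

*More generally, there is $\mu>0$ such that the following holds whenever $700/n\le\varepsilon\le1$. If the projection $Q$ of a relaxation of $P^A$ of size $s$ satisfies*

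$$\min_Q\,(d\cdot q+\mu\theta)\ \ge\ \min_{P^A}\,(d\cdot q+\mu\theta)-(1-\varepsilon)\qquad\text{for all }d\in\{0,1,2,3\}^A,\tag{11}$$

*then $s+1\ge\exp(c\,\varepsilon^9n)$.*

*Proof.* Let $N$ be the largest odd integer not exceeding $n/8$. Then $N\ge n/9$ and $N\ge80/\varepsilon$. Choose $2N-1$ terminals, give each $v\in U\cup\{r\}$ its own twin $v'$, and put $B_v=\{v,v'\}$. Color an edge red if it joins a twin $v'$ to a node that is neither $v$ nor a twin. Color all other edges blue. This is a scaffold of order $N$.

Let $\mu$ be the coefficient of $\theta$ in (1). Up to a constant, $d^a\cdot q+h(q,\theta)$ is one of the objectives in (11). By (3) and (11), the affine functions

$$d^a\cdot q+h(q,\theta)-|\mathcal S^a|-\varepsilon$$

are nonnegative on $Q$. The points $(q(T_b),\mathrm{owa}(T_b))$ lie in $Q$ and have $h=0$. By (10), the values of these functions at these points form $\Gamma_{N,\varepsilon}$. Property 1 and Theorem 1 give the bound with $c=c_0/9$. The first assertion is the case $\varepsilon=1$. □

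**Corollary 1.** *For the coloring in Theorem 2, the convex hull of the arborescences with exactly $K$ red arcs has extension complexity $2^{\Theta(n)}$. The same holds if the number of red arcs must be at most $K$, or congruent to $K$ modulo $2$. The three corresponding polytopes of undirected trees have extension complexity $O(n^4)$.*

*Proof.* The inequalities $d^a\cdot q\ge|\mathcal S^a|+1$ are valid for the exact polytope and for the parity polytope, and both contain all points $q(T_b)$. Property 1 and Theorem 1 give the lower bounds. The exact polytope is a face of the one with at most $K$ red arcs. For the upper bounds, keep only the allowed red counts in the constructions of Properties 2 and 4. □

**Corollary 2.** *For the instances of Theorem 2, consider a mixed binary linear model with $s$ inequalities and $\nu$ binary variables. If its projection onto $(q,\theta)$ has convex hull $P^A$, then $2^\nu(s+1)\ge e^{cn}$.*

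*Proof.* Fixing the binary variables in all ways gives $2^\nu$ formulations of size $s$. Inequalities (3) hold on the union of their projections. The points $(q(T_b),\mathrm{owa}(T_b))$ are extreme points of $P^A$, so they lie in this union. Apply Property 1 and Theorem 1. □

### 4.4 Random instances

Fernández et al. (2017) test their models on complete graphs with uniformly random costs. The obstruction is typical for integer instances of this kind.

**Theorem 3.** *Fix an integer $\Delta\ge2$ and weights with a descent. On the complete graph, draw all costs independently and uniformly from $\{1,\dots,\Delta\}$. For large $n$, with probability at least $1-2/n$,*

$$\mathrm{xc}(P^A)\ge2^{\Omega(n/\log n)}.$$

*Proof.* An edge is red with probability $\pi=\Delta^{-p}$, and blue with the same probability. Put $\tau=1+\lceil3\pi^{-2}\ln n\rceil$, and let $N$ be the largest odd integer not exceeding $n/(4(\tau+1))$.

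Before drawing the costs, fix $2N-1$ terminals and give each $v\in U\cup\{r\}$ its own set of $\tau$ further candidate nodes. This uses at most $n/2$ nodes. Let $B_v$ consist of $v$ and those of its candidates that are joined to it by a blue edge.

Fix $v\in U\cup\{r\}$, a node $u\ne v$ and a color. For each candidate $w\ne u$ of $v$, with probability $\pi^2$ the edge $vw$ is blue and $uw$ has the given color. These events involve distinct edges, so they all fail with probability at most $(1-\pi^2)^{\tau-1}\le n^{-3}$. By a union bound, the subgraph of red and blue edges has a scaffold of order $N$ with probability at least $1-2/n$.

Setting $q$ to zero on all other arcs turns an exact formulation of $P^A$ into one for this subgraph, without adding inequalities. Properties 1 and 7 and Theorem 1 now give $\mathrm{xc}(P^A)+1\ge e^{c_0N}$. □

### 4.5 Summary

For fixed $p$, $\omega$ and $\Delta\ge2$, Properties 2–4 and Theorem 2 give the following worst-case extension complexities over graphs with $n$ nodes and costs in $\{1,\dots,\Delta\}$.

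| Weights | Undirected hull $P^E$ | Directed hull $P^A$ |
|---|---|---|
| $\omega_1\le\dots\le\omega_p$ | polynomial | polynomial |
| all others | polynomial | $2^{\Theta(n)}$ |

## 5 Conclusions

When the weights have a descent, no polynomial family of variables and linear inequalities makes the directed OWASTP models integral on all instances while keeping every tree feasible. Two objectives with costs $1$ and $2$ already show this. On these instances the undirected hull is small and the objectives witnessing the bound can be optimized in polynomial time, so the difficulty comes from describing the orientation by linear inequalities.

The lower bounds concern formulations that remain accurate when direction-dependent costs are added to the objective. They do not limit the relaxation value for one fixed undirected objective, or tests that discard non-optimal trees. They are also asymptotic, and their constants say nothing about graphs with a hundred nodes. We have not settled whether semidefinite formulations of the exact arborescence polytope must also have exponential size.
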